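# THE CRITICAL LEARNING RATE OF MUON: K-SCALING WITHOUT A STABILITY CONSTRAINT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recent pretraining experiments with Muon show that the best peak learning rate (LR) grows like the square root of batch size and then stops at a value independent of both batch size and data budget. At about the same point, warmup–stable–decay (WSD) replaces pure decay. Existing theory obtains this *K-scaling* by imposing the plateau as a constraint on a surrogate loss, and it predicts linear growth below the plateau. We prove K-scaling with no LR constraint, for the stochastic iterates of momentum-free Muon on power-law matrix regression with a general loss. Larger steps move weak features faster, but they also enlarge the oscillation of strong features, which degrades every gradient. The resulting learning speed can have a finite maximizer, which we compute and identify as the critical LR. We derive both scaling profiles, including the square-root branch, and give a criterion for whether the two transitions coincide. For squared loss the plateau does not exist.

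## 1 INTRODUCTION

A WSD schedule is specified by its peak LR $\eta$ and its decay ratio $r$, with $r=1$ giving pure decay. Anonymous (2026) tuned both for language models trained with a variant of Muon (Jordan et al., 2024), across data budgets $D$ and batch sizes $B$. The optima were well described by

$$\eta^\star\approx\eta_{\rm crit}\min\{1,\sqrt x\},\qquad r^\star\approx\min\{1,x^{-\theta}\},\qquad x=B/B_c(D),\tag{1.1}$$

where $B_c(D)=CD^b$ is a critical batch size (CBS). They derived a similar structure from the functional scaling law (FSL) of Li et al. (2025), under an assumed stability constraint $\eta\le\eta_{\rm crit}$. They left open the square-root branch and whether the two transitions must coincide.

The constraint produces the entire transition, and it is the part most in need of explanation. Muon takes steps of fixed length, so a large LR cannot make it diverge exponentially. When gradients are noisy, it acts like a preconditioned method with step size proportional to $\eta\sqrt B$. A stability threshold for that step would fall with $B$, whereas the observed plateau does not move.

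We therefore study the unconstrained problem

$$\inf_{\eta>0,\ r\in[0,1]}\ \mathcal L_{D,B}(\eta,r),\tag{1.2}$$

where $\mathcal L_{D,B}$ is the expected final error of the algorithm itself.

**Theoretical results: a critical LR without instability.** In our model, a step of size $\eta$ advances intrinsic time by $\sqrt B\,v(\eta)$, where

$$v(\eta)=\frac{\kappa\,\eta}{\sqrt{V(\sigma^2+m\Lambda\eta^2/4)}}.\tag{1.3}$$

Here $\sigma^2$ is the label noise, $m\Lambda\eta^2/4$ is the error caused by oscillating weights, and $V(u)$ is the asymptotic variance of the M-estimator defined by the training loss at residual variance $u$. Batch size enters only through the prefactor $\sqrt B$. Hence $\eta_{\rm crit}=\arg\max v$ depends on neither $B$ nor $D$. We obtain three consequences.

- **K-scaling.** When noise is forgotten quickly, the solution of (1.2) is pure decay below a CBS and WSD with peak $\eta_{\rm crit}$ above it. The peak LR grows like $\sqrt x$ for small $x$, and the decay ratio falls like a power of $x$ for large $x$ (Theorem 2).
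- **Shared or separate transitions.** When noise is forgotten slowly, the limiting peak LR is the same, but the transitions separate at leading order (Theorem 3).
- **The role of the loss.** The Huber and log-cosh losses have a finite critical LR (Proposition 6.1). Squared loss has none, and under fast forgetting it favors pure decay at every $x$ (Corollary 4.1).

**Remark 1.1 (Scope).** These are asymptotic theorems for a Gaussian regression model, with exact orthogonalization and without momentum or norm projection. They show that one mechanism suffices to produce the structure in (1.1). Whether it is the mechanism at work in language models is an empirical question.

## 2 RELATED WORK

**Optimal schedules.** Li et al. (2026) and Bordelon & Mori (2026) derive power decay for easy tasks and WSD for hard tasks. In both, as in Anonymous (2026), the stable phase sits at a prescribed maximal LR. Wen et al. (2026) prove asymptotic optimality for discrete SGD in the easy phase, where the optimal peak vanishes. We take the schedule family, the scaling limit and the signal–noise decomposition from the FSL literature. Our contribution is to derive the stable phase and its height from the dynamics.

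**Normalized updates.** Square-root LR scaling is known for noise-dominated adaptive methods (Malladi et al., 2022; Shulgin et al., 2026). For squared loss, a drift inversely proportional to the square root of the risk appears in analyses of signSGD (Xiao et al., 2025; Kim et al., 2026) and Muon (Paquette et al., 2026). This corresponds to $V(u)=u$ in (1.3), the case with no critical LR. Kim et al. also show that a prescribed WSD schedule can improve signSGD's scaling exponent. Gonon et al. (2026) describe the two-cycles of Muon's singular values on deterministic quadratics, which we control under minibatch noise. Lavie et al. (2026) find that the *effective* LR of normalized SGD saturates at a stability edge. Our plateau concerns the optimal *nominal* LR.

**Nonquadratic losses.** The function $V$ is classical in robust statistics (Huber, 1964). A similar ratio of drift to noise governs clipped SGD (Marshall et al., 2025).

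## 3 MODEL AND INTRINSIC TIME

### 3.1 Model and optimizer

The parameters are matrices $W_1,W_2,\ldots\in\mathbb R^{m\times m}$, with $m$ fixed. Norms and inner products are Frobenius, and $\|\cdot\|_*$ is the nuclear norm. An input consists of independent standard Gaussian matrices $\Xi_j$. The prediction is $\sum_j a_j\langle W_j,\Xi_j\rangle$. The label is the prediction of $W^*$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$. We assume $a_j>0$ and

$$a_j\sim j^{-q},\qquad a_j^2\|W_j^*\|^2\sim j^{-1-sq},\qquad q>1,\ s>0.$$

Write $\Lambda=\sum_ja_j^2$.

Training uses an even loss $\ell$ of the residual. Its derivative $\psi=\ell'$ is continuous, positive on $(0,\infty)$, and grows at most exponentially. Starting from zero, Muon performs $N$ updates

$$W_{k+1,j}=W_{k,j}-\eta_k\operatorname{polar}(G_{k,j}),\qquad k=1,\ldots,N.$$

Here $G_{k,j}$ is the gradient on $B$ fresh samples, $\operatorname{polar}$ is the orthogonal polar factor, and $D=BN$. For $m=1$ this is signSGD. We measure excess mean squared error:

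$$E_{k,j}=W_{k,j}-W_j^*,\qquad R_k=\sum_ja_j^2\|E_{k,j}\|^2,\qquad \mathcal L_{D,B}=\mathbb E R_{N+1}.$$

Fix a decay exponent $p>0$. A *profile* is a continuous function $f$ of the remaining fraction $z\in[0,1]$ of training. It must be positive and piecewise $C^2$ away from zero, and equal $Az^p$ near zero for some $A>0$. With $N_w$ warmup steps, it defines

$$\eta_k=f(1)\frac{k}{N_w}\quad(k\le N_w),\qquad \eta_k=f\Big(\frac{N+1-k}{N-N_w}\Big)\quad(k>N_w).$$

The WSD profile with parameters $(\eta,r)$ is

$$f(z)=\min\{\eta,Az^p\},\qquad A=\eta/r^p.\tag{3.1}$$

In (1.2), $r=0$ means no decay. A sequence of pairs $(\eta^\star,r^\star)$ is *tuned* if its loss is within a factor $1+o(1)$ of the infimum (1.2).

### 3.2 Learning speed and the critical learning rate

For a standard normal $Z$, define $v$ by (1.3) with

$$V(u)=\frac{u\,\mathbb E\,\psi(\sqrt uZ)^2}{\big(\mathbb E\,Z\psi(\sqrt uZ)\big)^2},\qquad \kappa=\frac{\mathbb E\|\Xi_1\|_*}{m^2}.$$

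The function $V$ is analytic on $(0,\infty)$, and $V(u)\ge u$. Let $\eta_{\rm crit}$ be the smallest maximizer of $v$, or $\infty$ if there is none. Some results use the following condition.

**Condition (C).** $V$ is nondecreasing and convex on $[\sigma^2,\infty)$.

At $R=m\Lambda\eta^2/4$, differentiation gives

$$\frac{\eta v'(\eta)}{v(\eta)}=\frac{V(\sigma^2+R)-RV'(\sigma^2+R)}{V(\sigma^2+R)}.\tag{3.2}$$

Under (C), the numerator starts positive and, by analyticity, is constant or strictly decreasing. Thus $v$ increases strictly up to $\eta_{\rm crit}$ and decreases strictly afterward. When finite,

$$\eta_{\rm crit}=2\sqrt{\frac{R_{\rm crit}}{m\Lambda}},\qquad V(\sigma^2+R_{\rm crit})=R_{\rm crit}V'(\sigma^2+R_{\rm crit}).\tag{3.3}$$

Table 1: Three losses satisfying (C). In the second row, $V$ is convex because it is a perspective of $\arcsin$ on $[0,1)$.

| Loss | $\psi(t)$ | $V(u)$ | Critical LR |
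|---|---|---|---|
| Squared | $t$ | $u$ | infinite |
| Smoothed absolute value | $\operatorname{erf}(t/\sqrt2)$ | $(1+u)\arcsin\frac{u}{1+u}$ | finite (Proposition 6.1) |
| Hyperbolic cosine | $\sinh t$ | $\sinh u$ | $R_{\rm crit}=\tanh(\sigma^2+R_{\rm crit})$ |

The signal function and forgetting kernel are

$$S(t)=\sum_ja_j^2\|W^*_j\|^2e^{-2a_jt}\sim C_St^{-s},\qquad K(t)=m\sum_ja_j^2e^{-2a_jt}\sim C_Kt^{-\nu}.$$

Comparison with integrals gives $\nu=2-1/q$, $C_S=\Gamma(s)/(q2^s)$ and $C_K=m\Gamma(\nu)/(q2^\nu)$.

## 4 K-SCALING WITHOUT A STABILITY CONSTRAINT

**Theoretical setting.** Put $\alpha=p/(1+p)$. We call forgetting *fast* if $\nu>1+\alpha$, equivalently $q>1+p$, and *slow* if $\nu<1+\alpha$. We exclude equality. Define

$$\gamma=\min\{\alpha,\nu-1\},\qquad \chi=s+1-\gamma,\qquad b=\frac{2(s-\gamma)}{\chi}.$$

Throughout, assume

$$0<b<\frac{2p}{2p+1},\qquad\text{and }b>\tfrac12\text{ if }m\ge2.\tag{4.1}$$

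Take $N_w=\lceil D^w\rceil$ for any fixed $0<w<\min\{b/2,1-b\}$. For example, linear decay with $q=3$ and $s=0.9$ has fast forgetting and $b=4/7$, so every $m$ is covered.

For a profile $f$, let $\tau_f(z)=\int_0^zv(f(z'))\,dz'$. Set

$$\mathcal N(f)=\begin{cases}MA^{1-\alpha},&\text{fast forgetting},\\[2pt] C_K\int_0^1f(z)^2\tau_f(z)^{-\nu}dz,&\text{slow forgetting},\end{cases}\qquad M=\frac{(1+p)^\alpha}{v'(0)^{1+\alpha}}\int_0^\infty t^\alpha K(t)\,dt.$$

**Theorem 1 (Final loss of Muon).** *Let $D\to\infty$ with $B/D^b\to y\in(0,\infty)$. For every profile $f$,*

$$D^{s/\chi}\mathcal L_{D,B}\longrightarrow J_y(f):=C_S\,y^{s/2}\tau_f(1)^{-s}+y^{-(1-\gamma)/2}\mathcal N(f).\tag{4.2}$$

*For WSD profiles, convergence is locally uniform in $(\eta,r)\in(0,\infty)\times(0,1]$. Tuned pairs eventually stay in a compact subset of this domain, and all their limit points minimize $J_y$ over WSD profiles.*

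The last assertion covers competitors whose peak LR grows arbitrarily fast with $D$. Appendices A–B contain the proof. Minimizing $J_y$, as in Appendix C, gives the main result.

**Theorem 2 (K-scaling for Muon).** *Assume fast forgetting, (C), and $\eta_{\rm crit}<\infty$. There is a CBS $B_c(D)=C_BD^b$, given explicitly in (C.3), such that whenever $B/B_c(D)\to x\in(0,\infty)$, every tuned sequence satisfies*

$$\eta^\star\to F_\eta(x),\qquad r^\star\to F_r(x).$$

*Both functions are continuous, and they change behavior together at $x=1$:*

1. *For $x\le1$, $F_r(x)=1$, and $F_\eta$ increases strictly to $F_\eta(1)=\eta_{\rm crit}$. As $x\to0$, $F_\eta(x)\sim c\sqrt x$ for some $c>0$.*
2. *For $x>1$, $F_\eta(x)=\eta_{\rm crit}$, and $F_r(x)$ is the unique $r\in(0,1)$ with*

$$r^{1+\alpha}\Big(\frac{1-\omega}{1-\omega r}\Big)^{s+1}=x^{-\chi/2},\qquad \omega=1-\int_0^1\frac{v(\eta_{\rm crit}z^p)}{v(\eta_{\rm crit})}\,dz.\tag{4.3}$$

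*In particular, $F_r(x)\sim c'x^{-\theta}$ as $x\to\infty$, with $\theta=\chi/(2+2\alpha)$.*

**A sharp transition from a smooth speed.** Under fast forgetting, residual noise depends only on the terminal amplitude $A$. For a given $A$, the best peak is the one that maximizes intrinsic time, namely $\min\{A,\eta_{\rm crit}\}$. The best $A$ grows with batch size. When it passes $\eta_{\rm crit}$, the peak stops growing and a stable phase opens.

Equation (4.3) has the form obtained by Anonymous (2026) for the constrained surrogate. Their $x$ becomes $\sqrt x$, the CBS exponent doubles, and $\omega$ accounts for the curvature of $v$.

**Corollary 4.1 (No K-scaling for least squares).** *For squared loss and fast forgetting, $r^\star\to1$ for every $y$. The limit of $\eta^\star$ is strictly increasing and unbounded in $y$.*

## 5 SHARED AND SEPARATE TRANSITIONS

Under slow forgetting, noise from the stable phase survives to the end. Lowering the peak slightly below $\eta_{\rm crit}$ then reduces noise to first order and costs speed only to second order.

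**Theorem 3 (Separation).** *Assume slow forgetting, (C), and $\eta_{\rm crit}<\infty$. Let $(\eta_y,r_y)$ be any WSD minimizer of $J_y$. Then:*

1. *$\eta_y\asymp\sqrt y$ as $y\to0$;*
2. *$\eta_y\to\eta_{\rm crit}$ and $r_y\to0$ as $y\to\infty$;*
3. *$\eta_y<\eta_{\rm crit}$ whenever $r_y<1$.*

The limiting problem still depends on $(D,B)$ only through $B/D^b$. However, WSD now becomes optimal while the peak LR is strictly below its eventual plateau. Within our setting, the transition is therefore shared exactly when $q>1+p$.

## 6 REVISITING THE STABLE PHASE

**Common robust losses have a critical LR.** The plateau does not require (C). The next result includes the Huber and log-cosh losses.

**Proposition 6.1.** *Suppose $\psi\le1$ and $\int_0^\infty t(1-\psi(t))\,dt<\infty$. Then $\eta_{\rm crit}<\infty$ for every $\sigma>0$. Under fast forgetting, for all sufficiently large $y$, every WSD minimizer of $J_y$ has $\eta=\eta_{\rm crit}$ and $r<1$.*

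**The stable phase appears when the shape is free.** The family (3.1) builds in a flat segment, but optimizing over all profiles also produces one.

**Corollary 6.2.** *Assume (C) and $\eta_{\rm crit}<\infty$. If profiles $f_y$ satisfy $J_y(f_y)\le(1+o(1))\inf_fJ_y(f)$ as $y\to\infty$, then $f_y\to\eta_{\rm crit}$ in measure on $[0,1]$.*

**The critical LR is a fixed step in function space.** One update changes the prediction by $\eta\sqrt{m\Lambda}$ in root mean square. By (3.3), the critical value of this change is $2\sqrt{R_{\rm crit}}$, which depends only on the loss and the label noise. It transfers unchanged across matrix sizes, spectra, targets and decay exponents.

## 7 CONCLUSION AND DISCUSSION

We derived K-scaling from the iterates of Muon, with the critical LR arising as the maximizer of a learning speed. Training remains bounded above this LR (Lemma A.3) but learns weak features more slowly. This suggests a test that needs no full schedule search: progress on slowly learned features, measured in constant-LR runs, should peak at the same LR for all large batch sizes.

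**Scope of the asymptotics.** The limits in $x$ are taken after $D\to\infty$. The upper bound in (4.1) makes the last updates noise-dominated. The condition $b>1/2$ keeps minibatch noise from gradually distorting the matrix oscillations. We make no claim outside these ranges. Momentum, norm projection, cross-entropy and feature learning remain open.

## A THE DYNAMICS OF MUON

Throughout, $B\asymp D^b$, $L=\log^2D$ and $h_j=\sqrt B\,a_j$. We drop the block index when it is fixed. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(D^{-n})$ for every $n$. Our bounds are uniform, so polynomially many such events may be intersected. Constants may depend on the profile, but are uniform over compact sets of WSD parameters.

**Lemma A.1 (One update).** *Condition on the current weights, and let $u=\sigma^2+R_k$. For one block, write $E=\|E\|\hat E$ with $\|\hat E\|=1$, and put $d=\mathbb E\langle\hat E,\operatorname{polar}G\rangle$.*

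*(a) At every state, $d\le\sqrt m\,h\|E\|/\sigma$.*

*Uniformly over states with $u$ bounded:*

*(b) $d\ge c\min\{1,h\|E\|\}$;*

*(c) if $h\|E\|\to0$, then $d=(1+o(1))\,\kappa h\|E\|/\sqrt{V(u)}$;*

*(d) w.o.p., $\operatorname{polar}G=\operatorname{polar}(E+P)$ for a matrix $P$ with $\|P\|\le L/h$.*

*Proof.* **The law of the gradient.** Write the residuals as $\sqrt uZ_i$, and let $\psi_i=\psi(\sqrt uZ_i)$. The component of the $i$th input block along $\hat E$ has correlation $\rho=a\|E\|/\sqrt u$ with $Z_i$. Its orthogonal component is independent of both. Put $\varsigma=\sqrt{1-\rho^2}\ge\sigma/\sqrt u$. Conditioning on the $Z_i$ shows that $G$ is a positive multiple of

$$(\rho Y+\varsigma\xi)\hat E+\Xi^\perp,\qquad Y=\frac{\sum_iZ_i\psi_i}{(\sum_i\psi_i^2)^{1/2}}.\tag{A.1}$$

Here $\xi$ is standard normal, $\Xi^\perp$ is standard Gaussian on $\hat E^\perp$, and $Y,\xi,\Xi^\perp$ are independent. In particular, $G$ is almost surely invertible.

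We have $Y\ge0$, and $\mathbb EY^2\le B$ by Cauchy–Schwarz. For bounded $u$, the summands defining $Y$ have uniformly bounded moments of every order. Hence $Y/\sqrt B$ lies w.o.p. within any fixed distance of $\sqrt{u/V(u)}$, and

$$\mathbb EY=(1+o(1))\sqrt{Bu/V(u)}.\tag{A.2}$$

Dividing (A.1) by $aY/\sqrt u$ proves (d), since the Gaussian terms have norm at most $\log D$ w.o.p.

**The mean update.** Define $\phi(t)=\mathbb E\langle\hat E,\operatorname{polar}(t\hat E+\Xi^\perp)\rangle$ for almost every $t$, and let $\phi_\varsigma(t)=\mathbb E\phi(t+\varsigma\xi)$. Then $d=\mathbb E\phi_\varsigma(\rho Y)$. The function $\phi$ is odd and bounded by $\sqrt m$. Differentiating the Gaussian density gives $|\phi_\varsigma'|\le\sqrt m/\varsigma$, which proves (a).

The polar factor is a subgradient of the nuclear norm. Thus $\phi$ is a subgradient of the even convex function $t\mapsto\mathbb E\|t\hat E+\Xi^\perp\|_*$. For $t>0$, this gives $\phi(t)\ge0$ and $t\phi(t)\ge t-2\mathbb E\|\Xi^\perp\|_*$. Consequently $\phi\ge1/2$ beyond $t_0=4m^{3/2}$. Pairing positive and negative arguments, for $t\ge0$ we get

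$$\phi_\varsigma(t)\ge\tfrac12\,\mathbb P(|\varsigma\xi-t_0|\le t)\ge c\min\{1,t\}.$$

Since $Y\ge c\sqrt B$ w.o.p., (b) follows.

Sign changes and permutations of rows and columns show that $\mathbb E[\operatorname{polar}(\Xi)_{il}\Xi_{i'l'}]$ equals $\kappa$ if $(i,l)=(i',l')$ and zero otherwise. Therefore $\phi_1'(0)=\mathbb E\,\xi\phi(\xi)=\kappa$. For bounded $u$, the second derivatives of $\phi_\varsigma(t)$ in $(t,\varsigma)$ are bounded, so

$$\phi_\varsigma(t)=\kappa t+O\big(t^2+t(1-\varsigma)\big).$$

Substituting $t=\rho Y$ and using (A.2) proves (c). □

Let $\bar R=R_1+m\Lambda(\max f)^2+1$, and let $\hat k$ be the first step with $R_k>\bar R$. Parts (b)–(d) apply before $\hat k$.

**Lemma A.2 (Confinement).** *Fix $j\le D^2$. Suppose $\eta_i\le\bar\eta$ for $k_0\le i<k_1$, where $D^{-C}\le\bar\eta\le C$. Put*

$$\lambda=L\big(\bar\eta+\sqrt{\bar\eta/h}\big).$$

*Then w.o.p., for $k_0\le k\le\min\{k_1,\hat k\}$, we have $\|E_k\|\le\|E_{k_0}\|+3\lambda$. Moreover, $\|E_k\|\le3\lambda$ whenever*

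$$\sum_{k_0\le i<k}\eta_i\ge L\big(\|E_{k_0}\|+\lambda+1/h\big).$$

*Proof.* Write $e_k=\|E_k\|$, and fix a radius $\lambda'\ge\lambda$. Then $\lambda'\min\{1,h\lambda'\}\ge L\bar\eta$. Concavity of the square root gives

$$e_{k+1}\le e_k-\eta_k\langle\hat E_k,\operatorname{polar}G_k\rangle+\frac{m\eta_k^2}{2e_k}.$$

By Lemma A.1(b), if $e_k\ge\lambda'$ and $k<\hat k$, the conditional mean increment is at most $-2\bar d\eta_k$, where $\bar d=c\min\{1,h\lambda'\}$.

The martingale increments of $e_k$ are bounded by $2\sqrt m\,\eta_k$. On an interval whose LRs sum to $H$, Azuma's inequality bounds the probability that their sum exceeds $\lambda'+\bar dH$ by

$$\exp\Big(-\frac{(\lambda'+\bar dH)^2}{8m\bar\eta H}\Big)\le\exp\Big(-\frac{\lambda'\bar d}{2m\bar\eta}\Big)\le e^{-cL}.$$

Exclude these events for all subintervals. If $e$ stays above $\lambda'$ on $[i,k)$, then $e_k\le e_i+\lambda'-\bar dH$. Otherwise, start just after its last visit below $\lambda'$, where its value is at most $2\lambda'$. In either case,

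$$e_k\le3\lambda'+\Big(e_i-\bar d\sum_{i\le l<k}\eta_l\Big)_+.\tag{A.3}$$

This proves the first claim.

By (A.3), a bound $6\lambda'$ improves permanently to $3\lambda'$ after an LR sum of $O(\lambda'+1/h)$. Apply this along the radii $2^l\lambda$ in decreasing order, starting from the smallest with $e_{k_0}\le6\cdot2^l\lambda$. Since $e_{k_0}$ is at most polynomial in $D$, there are $O(\log D)$ stages. They require a total LR sum of $O(e_{k_0}+\lambda+h^{-1}\log D)$. □

**Lemma A.3 (Oscillation).** *W.o.p., $\hat k>N+1$, and uniformly for $N_w<k\le N$,*

$$R_k=m\Lambda\eta_k^2/4+o(1).$$

*Proof.* Fix a sufficiently small $\varepsilon>0$, and put $g=D^{-\varepsilon}$. We first work up to time $\hat k$.

**Weak blocks.** For $D^\varepsilon<j\le D^2$, Lemma A.2 gives

$$a_j^2\|E_{k,j}\|^2\lesssim a_j^2\|W_j^*\|^2+L^2\big(a_j^2+a_j/\sqrt B\big).$$

For $j>D^2$, use $\|E_{k,j}\|\le\|W_j^*\|+CN$. Since $q>1$, all these blocks together contribute $o(1)$ to $R_k$.

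**A scalar orbit.** Fix $j\le D^\varepsilon$. For each singular value $e_1$ of $W_j^*$, define $e_{k+1}=|e_k-\eta_k|$. We have $e_1\lesssim D^{q\varepsilon}$ and $e_k\le\max\{e_1,\max f\}$.

The orbit decreases by $\eta_k$ until the first step $k_0$ with $e_{k_0}\le\eta_{k_0}$. This occurs during warmup, and

$$\eta_{k_0}\lesssim N_w^{-1}+\sqrt{e_1/N_w}=o(g).$$

The inequality $e_k\le\eta_k$ then persists through warmup. As long as it holds, $\mu_k=e_k-\eta_k/2$ satisfies

$$\mu_{k+1}=-\mu_k-(\eta_{k+1}-\eta_k)/2.$$

The sequence of increments $\eta_{k+1}-\eta_k$ has maximum size and total variation $O(N_w^{-1}+N^{-\min\{p,1\}})=o(g)$. Summation by parts gives the same bound for its alternating sums. Let $k_1$ be the first post-warmup step with $\eta_k<8g$, which exists for small $\varepsilon$. Induction gives

$$|e_k-\eta_k/2|\le g\qquad(N_w\le k\le k_1).\tag{A.4}$$

**Singular values follow the orbits.** We show that up to $k_1$, the singular values of $E_k$ can be matched to the $m$ orbits with error at most $g$. The map $e\mapsto|e-\eta_k|$ is 1-Lipschitz, so it suffices to sum the one-step errors. By Lemma A.1(d), each update uses a perturbation with $\|P\|\le\delta$, where $\delta=O(LD^{q\varepsilon-b/2})$.

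The matrix $E+P-\eta_k\operatorname{polar}(E+P)$ has singular values $|\sigma_i(E+P)-\eta_k|$. Singular values are 1-Lipschitz in the matrix, so each one-step error is at most $2\delta$. Warmup therefore contributes $2\delta N_w=o(g)$, because $w<b/2$.

After warmup we need a second-order bound. Suppose the matching error is at most $g$ and $k<k_1$. By (A.4), in its singular bases $E_k$ is a diagonal matrix $\Sigma$ with entries in $[2g,\eta_k-2g]$. In these bases, $O=\operatorname{polar}(\Sigma+P)$ maximizes $\langle\Sigma+P,\cdot\rangle$ over orthogonal matrices. Hence

$$g\|O-I\|^2\le\langle\Sigma,I-O\rangle\le\langle P,O-I\rangle.$$

Thus $O=\exp\Omega$ for a skew-symmetric $\Omega$ with $\|\Omega\|\lesssim\delta/g$. Put $Q=\eta_kI-\Sigma$, and define the skew-symmetric matrix

$$X_{il}=\frac{\eta_k\Omega_{il}}{Q_{ii}+Q_{ll}}.$$

Then $\|X\|\lesssim\delta/g^2$ and $XQ+QX=\eta_k\Omega$. Expanding the exponentials gives

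$$\big\|(\eta_kO-\Sigma)-e^XQe^X\big\|\lesssim\delta^2/g^4.$$

Since $e^X$ is orthogonal, the one-step error is at most $C\delta^2/g^4$. Its sum over $N$ steps is at most $CL^2D^{1-2b+(2q+4)\varepsilon}$, which is $o(g)$ when $b>1/2$. For $m=1$, we have $\Omega=0$ and the error vanishes. This closes the induction.

**Completing the bound.** From $N_w$ to $k_1$, all singular values of the blocks $j\le D^\varepsilon$ equal $\eta_k/2+O(g)$. After $k_1$, Lemma A.2 with $\bar\eta=8g$ gives $\|E_{k,j}\|=o(1)$ uniformly. Summing over blocks proves the claimed formula up to $\hat k$.

During warmup, the orbit bound gives $R_k\le R_1+m\Lambda(\max f)^2+o(1)$. Thus $R_k<\bar R$ for every $k\le\min\{\hat k,N+1\}$, which forces $\hat k>N+1$. □

## B PROOF OF THEOREM 1

*Proof.* Put

$$T_0=\sqrt B\,N\sim y^{-1/2}D^{1/\chi},\qquad n_*=NT_0^{-1/(1+p)}.$$

For some $c>0$ and all large $D$,

$$n_*\ge D^c,\qquad BT_0^{-s-1/q}\le D^{-c}.\tag{B.1}$$

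The first inequality follows from $b<2p/(2p+1)$. The second requires $s<2\gamma+1/q$. Under fast forgetting, (4.1) gives $s<2\alpha$. Under slow forgetting, the requirement is equivalent to $b<1$.

**Every block enters the linear regime in time.** We assign each block a final window on which $h\|E_k\|=o(1)$ w.o.p., uniformly over blocks. Fix a small $\varepsilon>0$.

If $hN\le D^\varepsilon$, the window is the whole run. Indeed, $h^2\|W^*_j\|^2\asymp Ba_j^{s+1/q}=o(1)$ by (B.1). For $j\le D^2$, Lemma A.2 adds at most $CL(h+\sqrt h)=o(1)$ to $h\|E_k\|$. For $j>D^2$, the deterministic bound adds $ChN=o(1)$.

Now suppose $hN>D^\varepsilon$. Choose $\bar\eta(n)=C(n/N)^p$ to bound the last $n$ LRs, and all LRs when $n\ge N/2$. Let $\lambda(n)$ be the corresponding radius in Lemma A.2. The window consists of the last

$$n_j=\big\lceil D^{\varepsilon'}N(hN)^{-1/(1+p)}\big\rceil$$

steps, with $\varepsilon'>0$ sufficiently small. Then $n_*\lesssim n_j=o(N)$ and $hn_j\bar\eta(n_j)\asymp D^{(1+p)\varepsilon'}$. By (B.1), $h\bar\eta(n_j)$ is polynomially small.

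We claim that $\|E_{N+1-n}\|\le3\lambda(2n)$ for every $n=2^ln_j\le N/2$. For the largest such $n$, apply Lemma A.2 from the start. The available LR sum is of order $N$. This suffices because $1/h\le ND^{-\varepsilon}$ and

$$\|W_j^*\|^2\asymp a_j^{s+1/q-2}\lesssim1+T_0^{2-s-1/q}\lesssim1+N^2D^{-c}.$$

To pass from $2n$ remaining steps to $n$, the available LR sum is of order $n\bar\eta(n)$, and

$$\frac{L(\lambda(4n)+1/h)}{n\bar\eta(n)}\lesssim\frac{L^2}{\sqrt n}+\frac{L}{hn\bar\eta(n)}=o(1).$$

This proves the claim. A final application of Lemma A.2 gives $h\|E_k\|\lesssim h\lambda(2n_j)=o(1)$ on the window.

**The functional scaling law.** The second moment $U_k=\mathbb E\|E_k\|^2$ satisfies exactly

$$U_{k+1}=U_k-2\eta_k\mathbb E\big[\|E_k\|d_k\big]+m\eta_k^2,\tag{B.2}$$

where $d_k$ is the conditional mean in Lemma A.1. On post-warmup steps in the window, Lemmas A.1(c) and A.3 give

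$$U_{k+1}=e^{-2(1+o(1))hv(\eta_k)}U_k+m\eta_k^2+\mathrm{err}_{k,j}.$$

By Lemma A.1(a), the error from exceptional events is at most $Ch_j(\|W_j^*\|+N)^2$ times their probability. Its sum over $k$ and $j$, weighted by $a_j^2$, is $O(D^{-n})$ for every $n$.

Set $t_k=\sqrt B\sum_{i>k}v(\eta_i)$. If the window includes warmup, each warmup step has multiplier $e^{-O(h)}$. This changes the elapsed time by $O(\sqrt BN_w)=o(T_0)$, and only for terms with $t_k\asymp T_0$. For the other blocks, everything before the window is damped by $\exp(-cD^{\varepsilon'})$.

Unrolling and summing over blocks, for every fixed $\delta\in(0,1)$ and large $D$ we obtain

$$\Phi(1+\delta)-D^{-2}\le\mathcal L_{D,B}\le\Phi(1-\delta)+D^{-2},\qquad \Phi(\beta)=S(\beta t_0)+\sum_{k=1}^N\eta_k^2K(\beta t_k).\tag{B.3}$$

**The scaling limit.** Since $t_0\sim T_0\tau_f(1)$, the signal term is asymptotic to $C_S(\beta T_0\tau_f(1))^{-s}$. For the noise term, put $n=N+1-k$. We have

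$$\eta_k\lesssim(n/N)^p,\qquad 1+t_k\asymp1+(n/n_*)^{1+p},\qquad K(t)\lesssim(1+t)^{-\nu}.$$

Under fast forgetting, use $z=n/n_*$. The rescaled summand is dominated by $Cz^{2p}(1+z)^{-\nu(1+p)}$, which is integrable. Dominated convergence shows that the sum is asymptotic to

$$NT_0^{-1-\alpha}\int_0^\infty A^2z^{2p}K\Big(\frac{\beta v'(0)Az^{1+p}}{1+p}\Big)dz=N(\beta T_0)^{-1-\alpha}MA^{1-\alpha}.$$

Under slow forgetting, use $z=n/N$. The dominating function $Cz^{2p-\nu(1+p)}$ is integrable on $(0,1]$, and the sum is asymptotic to $N(\beta T_0)^{-\nu}\mathcal N(f)$.

In both cases, $NT_0^{-1-\gamma}=T_0^{1-\gamma}/D\sim y^{-(1-\gamma)/2}D^{-s/\chi}$. Letting $\delta\to0$ in (B.3) proves (4.2). The argument applies along any sequence of WSD parameters converging in $(0,\infty)\times(0,1]$, which gives local uniformity.

**Compactness of tuned pairs.** For an arbitrary schedule, (B.2) and Lemma A.1(a) give

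$$U_{k+1}\ge(1-C_0h\eta_k)U_k+\eta_k^2,\qquad C_0=2\sqrt m/\sigma.$$

Let $H_n$ be $\sqrt B$ times the sum of the last $n$ LRs. For blocks with $a_j\le1/(2C_0H_n)$, the last $n$ multipliers are positive and their product is at least $1/2$. The last $n$ squared LRs sum to at least $H_n^2/(Bn)$. Summing over these blocks gives

$$\mathcal L_{D,B}\gtrsim(1+H_N)^{-s},\qquad \mathcal L_{D,B}\gtrsim\frac{H_n^{1/q}}{Bn}\quad\text{if }H_n\ge1,\tag{B.4}$$

with constants independent of the schedule.

A sequence $(\eta,r)$ that leaves every compact set has a subsequence on which either $\eta\to0$, or $\eta\ge\eta_0>0$ and $A\to\infty$. Here $r=0$ is read as $A=\infty$. In each case $D^{s/\chi}\mathcal L_{D,B}\to\infty$:

- If $\eta\to0$, then $H_N=o(T_0)$, and the first bound in (B.4) applies.
- If $A\to\infty$ under fast forgetting, take $n=\lceil n_*\rceil$. Then $H_n\gtrsim\min\{\eta_0\sqrt Bn_*,A\}\to\infty$, while $Bn_*\asymp D^{s/\chi}$.
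- If $A\to\infty$ under slow forgetting, take $n=\lceil\varepsilon N\rceil$. Eventually $H_n\ge\eta_0\varepsilon T_0/2$, so $D^{s/\chi}\mathcal L_{D,B}\gtrsim\eta_0^{1/q}\varepsilon^{1/q-1}$. Now let $\varepsilon\to0$.

Any fixed pair with $r>0$ has bounded rescaled loss, so tuned pairs eventually stay in a compact set. By local uniform convergence, their limit points minimize $J_y$. □

## C PROOF OF THEOREM 2 AND COROLLARY 4.1

*Proof.* By Theorem 1, it suffices to show that $J_y$ has a unique WSD minimizer and to identify it. Use coordinates $0<\eta\le A$, allowing $\eta_{\rm crit}=\infty$ for now.

**The peak LR.** The noise term depends only on $A$, and

$$\tau_f(1)=\int_0^1v(\min\{\eta,Az^p\})\,dz.$$

By (C), this integral is uniquely maximized at $\eta=\min\{A,\eta_{\rm crit}\}$. Its maximum is

$$\bar\tau(A)=\int_0^1\bar v(Az^p)\,dz,\qquad \bar v(\eta)=v(\min\{\eta,\eta_{\rm crit}\}).$$

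The function $\bar\tau$ is $C^1$ and strictly increasing.

**The terminal amplitude.** Before $\eta_{\rm crit}$, the numerator in (3.2) is positive and nonincreasing, and the denominator is nondecreasing. Hence $t\mapsto\bar v(e^t)$ is log-concave. Marginals of log-concave functions are log-concave (Prékopa, 1973), so the same holds for

$$\bar\tau(e^t)=\int_{-\infty}^0\bar v(e^{t+pt'})e^{t'}dt'.$$

Thus $A\bar\tau'(A)/\bar\tau(A)$ is positive and nonincreasing. It follows that

$$\Psi(A)=A^{\alpha-1}\,\frac{A\bar\tau'(A)}{\bar\tau(A)}\,\bar\tau(A)^{-s}$$

decreases continuously and strictly from $\infty$ to $0$. The derivative of $C_Sy^{s/2}\bar\tau(A)^{-s}+My^{-(1-\alpha)/2}A^{1-\alpha}$ therefore changes sign exactly once, from negative to positive, at the solution of

$$\Psi(A)=\frac{(1-\alpha)M}{sC_S}\,y^{-\chi/2}.\tag{C.1}$$

This solution $A(y)$ increases continuously and strictly from $0$ to $\infty$. As $A\to0$, $\Psi(A)\sim cA^{-\chi}$, so $A(y)\sim c'\sqrt y$ as $y\to0$.

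For squared loss, $\eta_{\rm crit}=\infty$. Then $\eta=A(y)$ and $r=1$, which proves Corollary 4.1.

**The critical batch.** Suppose $\eta_{\rm crit}<\infty$. Define $C_B$ by $A(C_B)=\eta_{\rm crit}$, and put $x=y/C_B$. For $x\le1$, the optimum is $\eta=A(y)$ and $r=1$.

For $x\ge1$, it is $\eta=\eta_{\rm crit}$ and $r=(\eta_{\rm crit}/A)^{1/p}$. Write $v_c=v(\eta_{\rm crit})$. Then $\bar\tau=v_c(1-\omega r)$ and $A\bar\tau'=v_c\omega r/p$. Since $p(1-\alpha)=\alpha$,

$$\Psi(A)=\frac{\omega\,\eta_{\rm crit}^{\alpha-1}}{p\,v_c^s}\cdot\frac{r^{1+\alpha}}{(1-\omega r)^{s+1}}.\tag{C.2}$$

Dividing (C.1) by its value at $x=1$ gives (4.3), and letting $r\to0$ gives the tail exponent. Evaluating (C.1) and (C.2) at $r=1$ gives

$$C_B=\left(\frac{\alpha M\eta_{\rm crit}^{1-\alpha}v_c^s(1-\omega)^{s+1}}{sC_S\,\omega}\right)^{2/\chi}.\tag{C.3}$$

This completes the proof. □

## D PROOFS FOR SECTIONS 5 AND 6

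**The large-batch limit.** Suppose $v$ has a finite nonempty set $\mathcal M$ of maximizers and $\limsup_{\eta\to\infty}v(\eta)<\max v$. We have

$$y^{-s/2}J_y(f)=C_S\tau_f(1)^{-s}+y^{-\chi/2}\mathcal N(f).$$

Let $f_y$ minimize $J_y$ within a factor $1+o(1)$ as $y\to\infty$, either over WSD profiles or over all profiles. Comparing with $(\eta_{\rm crit},r)$ for arbitrarily small fixed $r$ shows that $\tau_{f_y}(1)\to\max v$. Therefore

$$\operatorname{dist}(f_y,\mathcal M)\to0\quad\text{in measure}.\tag{D.1}$$

On the decay phase of a WSD profile, $\log f$ equals $p\log z$ plus a constant, so $f$ cannot concentrate near a finite set of positive values there. Thus (D.1) forces $r_y\to0$ and $\operatorname{dist}(\eta_y,\mathcal M)\to0$.

Under (C) with $\eta_{\rm crit}<\infty$, these hypotheses hold with $\mathcal M=\{\eta_{\rm crit}\}$. This proves Corollary 6.2 and part 2 of Theorem 3.

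**Proof of Theorem 3, parts 1 and 3.** If $\eta>\eta_{\rm crit}$, lowering it to $\eta_{\rm crit}$ at fixed $A$ decreases $f$ and increases $v(f)$. Both terms of $J_y$ improve, so $\eta_y\le\eta_{\rm crit}$.

Suppose $\eta=\eta_{\rm crit}$ and $r<1$. Lower $\eta$ by a small $\delta$ at fixed $A$. The profile changes only away from $z=0$. Since $v'(\eta_{\rm crit})=0$, every $\tau_f(z)$ changes by a factor $1+O(\delta^2)$. Meanwhile, $f^2$ increases nowhere and decreases by at least $\eta_{\rm crit}\delta$ on $[r,1]$. Hence $J_y$ changes by at most $-c\delta+O(\delta^2)<0$. This proves part 3.

For $\eta\le\eta_{\rm crit}$, we have $v(\eta)\asymp\eta$ and $\eta z^p\le f(z)\le\eta$. Consequently,

$$J_y(f)\gtrsim(\eta/\sqrt y)^{-s}+(\eta/\sqrt y)^{1-\gamma}.$$

For small $y$, the pair $(\sqrt y,1)$ has $J_y=O(1)$. Thus $\eta_y\asymp\sqrt y$. □

**Proof of Proposition 6.1.** The tail assumption gives, as $u\to\infty$,

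$$\mathbb E\,Z\psi(\sqrt uZ)=\sqrt{2/\pi}-O(1/u),\qquad \mathbb E\,\psi(\sqrt uZ)^2\to1.$$

Since $\psi$ is continuous and vanishes at zero, we also have $\mathbb E\,\psi(\sqrt uZ)^2\le1-c/\sqrt u$. Therefore $(u-\sigma^2)/V(u)$ tends to $2/\pi$ and exceeds this limit for large $u$. This ratio is a constant multiple of $v(\eta)^2$ at $u=\sigma^2+m\Lambda\eta^2/4$. Hence $v$ attains a maximum strictly above its limit. By analyticity, its critical points are isolated and $\mathcal M$ is finite, so (D.1) applies.

Under fast forgetting, a minimizer maximizes $\tau_f(1)$ at fixed $A$. For large $y$ we have $r_y<1$, so

$$0=\partial_\eta\tau_f(1)=(1-r_y)v'(\eta_y).$$

The critical point $\eta_y$ approaches $\mathcal M$ and hence eventually belongs to it. If $\eta_y>\eta_{\rm crit}$, lowering it to $\eta_{\rm crit}$ at fixed $A$ would strictly increase $\tau_f(1)$. Thus $\eta_y=\eta_{\rm crit}$. □
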